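\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{A short proof of likelihood ratio ordering\\
of largest order statistics\\
in the multiple-outlier scale model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ independent lifetimes, $p$ of them with distribution function
$F(\lambda_1t)$ and the others with distribution function $F(\lambda t)$. Let
$r$ be the reverse hazard rate of $F$, and assume that $tr(t)$ and
$tr'(t)/r(t)$ are decreasing. A theorem of Kochar and Torrado says that
replacing $\lambda_1$ by a positive $\lambda_1^*\le\min(\lambda_1,\lambda)$
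increases the largest order statistic in the likelihood ratio order. We derive
this theorem in a few lines from one algebraic identity. We also show that the
assumption on $tr(t)$ follows from the other one, and that both hold for every
generalized gamma distribution.
\end{abstract}

\section{Introduction}

In the scale model, independent lifetimes $X_1,\ldots,X_n$ have distribution
functions $F(\lambda_1t),\ldots,F(\lambda_nt)$, for a baseline distribution
$F$ and positive scale parameters $\lambda_i$. One speaks of a
multiple-outlier model when the parameters take at most two values. The
largest order statistic $X_{n:n}$ is the lifetime of a parallel system, and a
basic question is how it responds to a change of parameters. The main theorem
of \cite{KT} answers this in the likelihood ratio order for the
multiple-outlier model. Under monotonicity conditions on the reverse hazard
rate $r$ of $F$, the largest order statistic increases when one of the two
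values is replaced by a value exceeding neither of them. Our purpose is to
give a simpler proof of that theorem.

Comparisons of this type were obtained for exponential lifetimes by \cite{DKR}
and \cite{ZB12}, for gamma lifetimes by \cite{ZB15}, and for Weibull lifetimes
by \cite{TK}. For a general baseline, \cite{KFK} treated the weaker reverse
hazard rate order. Later work on multiple-outlier scale models includes
\cite{T17} and, for dependent lifetimes and other orders, \cite{DK}.

We keep the standard reduction used by \cite{KT}: it suffices to show that the
ratio of the reverse hazard rates of the two systems is at most one and
decreasing. The work lies in the monotonicity. Kochar and Torrado
differentiate the ratio and expand the result into three cross terms. One of
these can be negative, and they bound the other two so as to cancel it. The
proof of their Theorem 4.6 also separates two orderings of the parameters and
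uses a Schur-convexity theorem. The proof of their Theorem 4.7, the shortest
earlier argument known to us, avoids these last two steps but retains the
expansion and the cancellation.

In the present proof the ratio is not differentiated. We write it as
\[
1-\frac{p\,(1-a(t))}{p+q\,b(t)},
\]
where $p$ and $q$ are the sizes of the two groups, and $a$ and $b$ are ratios
of reverse hazard rates of single components. When $tr(t)$ and $tr'(t)/r(t)$
are decreasing, $a$ and $b$ are decreasing and $a\le1$, so both required
properties can be read off. The entire proof consists of Lemma \ref{lem:ratio}
and Theorems \ref{th:rh} and \ref{th:main}, and it relies on no outside
result.

Section \ref{sec:def} fixes the notation. Section \ref{sec:rh} compares the
reverse hazard rates. Section \ref{sec:lr} deduces the main theorem and then
gives three complements: the removal of the assumption on $tr(t)$, the case of
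generalized gamma baselines, and a version with different baselines. Results
of \cite{KT} and \cite{TK} are numbered as in the arXiv versions.

\section{Basic definitions}\label{sec:def}

The words \emph{increasing} and \emph{decreasing} are meant in the weak sense.
All lifetimes are nonnegative and absolutely continuous, and $t$ ranges over
$(0,\infty)$. A distribution function $F$ with density $f$ has \emph{reverse
hazard rate} $r=f/F$. For the baseline $F$ we take $r$ to be defined, positive
and differentiable on $(0,\infty)$, as any assumption on $tr'(t)/r(t)$
presupposes.

\begin{definition}
Let $X$ and $Y$ have densities $f_X$ and $f_Y>0$, and reverse hazard rates
$r_X$ and $r_Y$. Then $X$ is smaller than $Y$
\begin{itemize}
\item[a)] in the reverse hazard rate order, written $X\le_{rh}Y$, if
$r_X(t)\le r_Y(t)$ for all $t$;
\item[b)] in the likelihood ratio order, written $X\le_{lr}Y$, if
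$f_X(t)/f_Y(t)$ is decreasing in $t$.
\end{itemize}
\end{definition}

The standard reference for these orders is \cite{SS}.

\section{Reverse hazard rate ordering results}\label{sec:rh}

Let $1\le p\le n$, $q=n-p$ and $\lambda_1,\lambda_1^*,\lambda>0$. We consider
two samples $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$, each made of independent
lifetimes, with
\begin{equation}\label{eq:model}
\begin{aligned}
X_i&\sim F(\lambda_1t), &\quad Y_i&\sim F(\lambda_1^*t) &&\text{for } i\le p,\\
X_j&\sim F(\lambda t), & Y_j&\sim F(\lambda t) &&\text{for } j>p.
\end{aligned}
\end{equation}
Write $F_{n:n}$, $f_{n:n}$ and $r_{n:n}$ for the distribution function,
density and reverse hazard rate of $X_{n:n}$, and add a star for those of
$Y_{n:n}$. By independence the distribution function of each maximum is a
product, and its logarithmic derivative gives
\begin{equation}\label{eq:rates}
\begin{aligned}
r_{n:n}(t)&=p\lambda_1r(\lambda_1t)+q\lambda r(\lambda t),\\
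r^*_{n:n}(t)&=p\lambda_1^*r(\lambda_1^*t)+q\lambda r(\lambda t).
\end{aligned}
\end{equation}
We first compare two single components.

\begin{lemma}\label{lem:ratio}
If $tr'(t)/r(t)$ is decreasing and $0<\mu\le\nu$, then $r(\nu t)/r(\mu t)$ is
decreasing in $t$.
\end{lemma}

\begin{proof}
Since $\nu t\ge\mu t$, we have
$\displaystyle
t\,\frac{d}{dt}\log\frac{r(\nu t)}{r(\mu t)}
=\frac{\nu t\,r'(\nu t)}{r(\nu t)}-\frac{\mu t\,r'(\mu t)}{r(\mu t)}\le0.$
\end{proof}

To compare the two systems, we measure every reverse hazard rate against that
of the component with the smallest parameter.

\begin{theorem}\label{th:rh}
In the model \eqref{eq:model}, let $tr(t)$ and $tr'(t)/r(t)$ be decreasing,
and let $\lambda_1^*\le\min(\lambda_1,\lambda)$. Then
$r_{n:n}(t)/r^*_{n:n}(t)$ is at most one and is decreasing in $t$. In
particular, $X_{n:n}\le_{rh}Y_{n:n}$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:ratio}, the positive functions
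\[
a(t)=\frac{\lambda_1r(\lambda_1t)}{\lambda_1^*r(\lambda_1^*t)}
\qquad\text{and}\qquad
b(t)=\frac{\lambda r(\lambda t)}{\lambda_1^*r(\lambda_1^*t)}
\]
are decreasing. Also $a(t)\le1$, because $tr(t)$ is decreasing. By
\eqref{eq:rates},
\begin{equation}\label{eq:key}
\frac{r_{n:n}(t)}{r^*_{n:n}(t)}
=\frac{p\,a(t)+q\,b(t)}{p+q\,b(t)}
=1-\frac{p\,(1-a(t))}{p+q\,b(t)}.
\end{equation}
The last fraction has a nonnegative increasing numerator and a positive
decreasing denominator, so it is nonnegative and increasing.
\end{proof}

\section{Likelihood ratio ordering results}\label{sec:lr}

The main theorem now follows by the argument behind Theorem 1.C.4(b) of
\cite{SS}, which is short enough to include.

\begin{theorem}\label{th:main}
In the model \eqref{eq:model}, let $tr(t)$ and $tr'(t)/r(t)$ be decreasing.
Then
\[
\lambda_1^*\le\min(\lambda_1,\lambda)\ \Longrightarrow\ X_{n:n}\le_{lr}Y_{n:n}.
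\]
\end{theorem}

\begin{proof}
We have
\begin{equation}\label{eq:product}
\frac{f_{n:n}(t)}{f^*_{n:n}(t)}
=\frac{r_{n:n}(t)}{r^*_{n:n}(t)}\cdot\frac{F_{n:n}(t)}{F^*_{n:n}(t)}.
\end{equation}
By Theorem \ref{th:rh}, the first factor is decreasing, and the second has
logarithmic derivative $r_{n:n}(t)-r^*_{n:n}(t)\le0$. Both factors are thus
positive and decreasing, and so is their product.
\end{proof}

Theorem \ref{th:main} contains Theorem 4.6 of \cite{KT} and, for $p=q=1$,
their Theorem 4.2. Those statements carry two further hypotheses. One is a
weak majorization between the parameter vectors, which is automatic when
$\lambda_1^*\le\lambda_1$. The other is that $t^2r'(t)$ is increasing. That it
can be omitted is already implicit in their Theorem 4.7, on taking the two
baselines there to be equal.

The proof also applies to a baseline supported on a bounded interval
$(0,\omega)$, with the assumptions imposed on that interval. One puts $r=0$ on
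$[\omega,\infty)$ and works on $0<t<\omega/\lambda_1^*$, outside which both
densities vanish. The functions $a$ and $b$ may drop to zero, but they remain
nonnegative and decreasing, which is enough.

The remaining results are not needed for Theorem \ref{th:main}. The first
shows that one of its two assumptions on $r$ is redundant.

\begin{lemma}\label{lem:redundant}
If $tr'(t)/r(t)$ is decreasing, then $tr(t)$ is decreasing.
\end{lemma}

\begin{proof}
Otherwise $tr(t)$ has a positive derivative at some $t_0$, that is,
$\varepsilon=1+t_0r'(t_0)/r(t_0)>0$. On $(0,t_0]$ we then have
$tr'(t)/r(t)\ge\varepsilon-1$, so $t^{1-\varepsilon}r(t)$ is increasing there.
Hence $r(t)\le Ct^{\varepsilon-1}$ on $(0,t_0]$ for some constant $C$, and $r$
is integrable on this interval. This is impossible, because $F(0+)=0$ gives
$\int_s^{t_0}r(t)\,dt=\log F(t_0)-\log F(s)\to\infty$ as $s\downarrow0$.
\end{proof}

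We turn to the generalized gamma distribution $GG(\beta,\alpha)$, whose
density is proportional to $t^{\alpha-1}e^{-t^\beta}$. It reduces to the gamma
distribution for $\beta=1$ and to the Weibull distribution for
$\beta=\alpha$. For this family, \cite{KFK} showed that $tr(t)$ is decreasing.
The monotonicity of $tr'(t)/r(t)$ was proved for $\alpha\le\beta$ by
\citet[Lemma 4.3]{KT}, and for gamma distributions of integer shape, through a
variance identity, by \citet[Lemma 7.7]{Long}. The classical fact that
mixtures preserve log-convexity handles all parameters at once.

\begin{lemma}\label{lem:gg}
Let $r$ be the reverse hazard rate of $GG(\beta,\alpha)$, where
$\alpha,\beta>0$. Then $tr(t)$ and $tr'(t)/r(t)$ are decreasing.
\end{lemma}

\begin{proof}
The substitution $x=tu$ in $F(t)=\int_0^tf(x)\,dx$ gives
\begin{equation}\label{eq:gg}
\frac{1}{tr(t)}=\int_0^1u^{\alpha-1}\exp\{t^\beta(1-u^\beta)\}\,du,
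\end{equation}
which is increasing in $t$. Put $t=e^s$. For each $u\in(0,1)$ the integrand is
log-convex in $s$, so by H\"older's inequality the integral is log-convex in
$s$. Its logarithmic derivative with respect to $s$, which equals
$-1-tr'(t)/r(t)$, is therefore increasing.
\end{proof}

Thus Theorem \ref{th:main} applies to every generalized gamma baseline. The
application in \cite{KT} was to $\alpha\le\beta\le1$, and the case
$\alpha=\beta$ is Theorem 4.13 of \cite{TK}.

Finally, the identity \eqref{eq:key} involves the unchanged components only
through $b$. They may therefore have other baselines, and the parameters within
a group need not be equal.

\begin{theorem}\label{th:general}
Let $1\le p\le n$, and let $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$ be two
samples of independent lifetimes, with $X_i\sim F(\lambda_it)$ and
$Y_i\sim F(\lambda^*t)$ for $i\le p$, and $X_j,Y_j\sim G_j(\lambda_jt)$ for
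$j>p$. Assume that $tr'(t)/r(t)$ is decreasing, and that each $G_j$ has a
reverse hazard rate $r_j$ on $(0,\infty)$ with $r_j(t)/r(t)$ decreasing. Then
\[
0<\lambda^*\le\min(\lambda_1,\ldots,\lambda_n)\ \Longrightarrow\
X_{n:n}\le_{lr}Y_{n:n}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:ratio} and the assumption on the $r_j$, the nonnegative
functions
\[
A(t)=\sum_{i\le p}\frac{\lambda_ir(\lambda_it)}{\lambda^*r(\lambda^*t)}
\qquad\text{and}\qquad
B(t)=\sum_{j>p}\frac{r_j(\lambda_jt)}{r(\lambda_jt)}\cdot
\frac{\lambda_jr(\lambda_jt)}{\lambda^*r(\lambda^*t)}
\]
are decreasing. By Lemma \ref{lem:redundant}, $A(t)\le p$. Hence
\[
\frac{r_{n:n}(t)}{r^*_{n:n}(t)}=\frac{A(t)+B(t)}{p+B(t)}
=1-\frac{p-A(t)}{p+B(t)}
\]
is at most one and decreasing. Both factors in \eqref{eq:product} are again
positive and decreasing.
\end{proof}

Theorem 4.7 of \cite{KT} is the case $\lambda_1=\cdots=\lambda_p$,
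$\lambda_{p+1}=\cdots=\lambda_n$ and $G_{p+1}=\cdots=G_n$. Their Corollary 4.4
follows from the case $p=n=2$.

\end{document}
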